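# Replay Simulators Tune Online Algorithms for the Wrong Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm can be tuned offline in a *replay simulator*, which resamples logged rewards. Such a simulator needs no reward model and can be run for any horizon. We determine the exploration level that it selects for UCB and Thompson Sampling in two-armed Gaussian bandits. With $n$ logged rewards per arm and a much longer horizon $T$, replay selects the level that is optimal for horizon $n$, and the deployment regret exceeds every power of $\log T$. Averaging over $m$ bootstrap simulators raises the selected level by only about $\sigma^2\log\log\min(m,T)/\log n$. A useful ensemble must therefore be doubly exponentially large in $\sqrt{\log n}$. Even with an infinite ensemble, additional offline data can turn optimal regret into super-polylogarithmic regret. Adding reward noise of vanishing variance repairs the selection, and we find the sharp threshold for that variance.

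## 1 Introduction

Guo et al. (2026) compare two ways of selecting an online algorithm from offline data. The *Plug-In* rule deploys the candidate that does best in one fitted simulator. The *Uncertainty-Aware* (UA) rule averages performance over an ensemble of simulators. In Gaussian bandits, they prove that UA explores asymptotically at least as much as Plug-In and can replace polynomial regret by logarithmic regret.

Their regret theory uses simulators that are themselves Gaussian. They note that replaying the data is also a form of Plug-In selection, and that ensembles can be built by the empirical bootstrap. This suggests a question: **what do the two rules select when the simulator is the dataset itself?**

One might expect little to change, since the empirical distribution is within $O_P(n^{-1/2})$ of the truth. However, the best exploration level depends on rare runs of bad rewards, and neither the data nor any resample contains a reward below the observed minimum. Our contributions are as follows.

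1. **A formula for the selected exploration level.** Theorem 2 covers both rules and both algorithms, with explicit dependence on the sample size, the ensemble size and any added noise. Plug-In replay selects the level that is optimal for horizon $n$.
2. **A sharp threshold for deployment regret.** Theorem 3 separates optimal from super-polylogarithmic regret and gives the leading constant on each side. It determines how many simulators, or how much noise, is needed.
3. **More data can hurt UA selection.** With an infinite ensemble, regret is optimal for moderate $n$ and stops being so when $\log n$ passes $\frac{\sigma^2}{2\Delta^2}(\log\log T)^2$. It remains super-polylogarithmic at $n=T^\alpha$ for every $\alpha<1$. For UCB it is optimal again once $n\ge T$ (Theorem 4).

## 2 Problem setup

**Environment and offline dataset.** The true environment is $M^*=(\mathcal N(\mu_1,\sigma^2),\mathcal N(\mu_2,\sigma^2))$, with fixed gap $\Delta=\mu_1-\mu_2>0$. The offline dataset contains $n$ independent rewards from each arm.

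**Candidate algorithms.** Both algorithms pull each arm once. In round $t\ge3$ they pull an arm maximizing

$$U_i(t)=\widehat\mu_i(t-1)+\zeta_{i,t}\sqrt{\theta/N_i(t-1)},$$

where $\widehat\mu_i$ and $N_i$ are the online sample mean and pull count. UCB uses $\zeta_{i,t}=\sqrt{2\log t}$. Thompson Sampling (TS) uses independent standard normal $\zeta_{i,t}$. The exploration level $\theta$ lies in $\Theta=[\underline\theta,\overline\theta]$, where $0<\underline\theta<\sigma^2<\overline\theta<\infty$. We write $\mathrm{Reg}_T(\theta;M)$ for the expected regret in environment $M$.

**Replay simulator.** When arm $i$ is pulled, the simulator draws one of that arm's logged rewards uniformly with replacement. It then adds independent $\mathcal N(0,\eta^2)$ noise. Ordinary replay has $\eta=0$.

**Plug-In selection rule.** The objective is $R(\theta)=\mathrm{Reg}_T(\theta;\widehat M)$, where $\widehat M$ replays the offline dataset.

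**Uncertainty-Aware selection rule.** Each of $m$ members resamples $n$ rewards per arm with replacement and replays its resample. The objective $R(\theta)$ is the members' average regret. For $m=\infty$, it is the expectation over resamples given the data.

For either rule, $\widehat\theta$ is any measurable choice with $R(\widehat\theta)\le\inf_\Theta R+\sigma$. The *deployment regret* is $r_T=\mathrm{Reg}_T(\widehat\theta;M^*)$. Probabilities below refer to the data and the resamples. The ensemble size enters through

$$h=\log\big(1+\log\min(m,T)\big).$$

We treat Plug-In as a one-member ensemble whose resample is the dataset, so that $h=0$.

### 2.1 Related work

The closest work is Guo et al. (2026). They show that $\sigma^2$ is the critical exploration level and analyze Gaussian simulators with the data fixed and $T\to\infty$. We let $n$, $m$ and $T$ vary together. The effects we study lie within $o(1)$ of the critical level, so they require second-order regret bounds in non-Gaussian environments.

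Our proofs build on several known ideas. Fan and Glynn (2025) trace large regret to poor early rewards of the optimal arm, and Guo et al. use such events for their lower bounds. We follow both, and we adapt the pull-count decomposition of Guo et al. Our linearization of the pull count refines the one behind the central limit theorem of Fan and Glynn (2022). The fact that an empirical cumulant generating function becomes linear once the sample maximum dominates is known as the linearization effect (Rohwer et al., 2015). Liu et al. (2026) use a truncated version of this function to estimate sub-Gaussian parameters. These last two works do not concern algorithm selection.

Replay-based evaluation of learners is studied by Mandel et al. (2016) and Wang et al. (2022). Nicol et al. (2014) resample with replacement to lengthen the simulated horizon, and they apply the smoothed bootstrap (Silverman and Young, 1987) to contexts. Kostrikov and Nachum (2020) add reward noise to improve bootstrap intervals for a fixed policy. Adding noise is thus an existing remedy, and our contribution is the amount required.

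Praharaj et al. (2026) give simulator-based inference at a fixed horizon. Sharma and Suggala (2025) tune UCB from many offline tasks, each at least as long as the deployment. Vaswani et al. (2018) show that a bootstrap used *inside* a learner can underexplore. We know of no earlier characterization of the level selected by replay or by its bootstrap ensemble.

## 3 Plug-In vs. UA selection with replay simulators

### 3.1 Replay selects the exploration level for horizon $n$

As a benchmark, let $\theta_T^*$ minimize $\mathrm{Reg}_T(\theta;M^*)$ over $\Theta$.

**Proposition 1 (Best finite-horizon level).** *For UCB and TS, as $T\to\infty$,*

$$\theta_T^*=\sigma^2-(1+o(1))\,\Delta\sigma\sqrt{\frac{2}{\log T}},\qquad \mathrm{Reg}_T(\theta_T^*;M^*)=(1+o(1))\frac{2\sigma^2}{\Delta}\log T.$$

We call this regret *optimal*. It matches the constant of Lai and Robbins (1985).

**Theorem 2 (Selected level).** *Let $n,T\to\infty$ along any sequence such that*

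$$\limsup\frac{\log n}{\log T}<1,\qquad h=o(\log n),\qquad \eta\to0. \tag{1}$$

*For UCB and TS, and for either selection rule,*

$$\widehat\theta=\frac{\big(\sigma\sqrt{2\log n}-\Delta\big)^2}{2(\log n-h)}+\eta^2+o_P\Big(\frac1{\sqrt{\log n}}\Big).$$

*In particular, Plug-In with $\eta=0$ selects $\widehat\theta=\theta_n^*+o_P(1/\sqrt{\log n})$.*

The condition on $h$ holds whenever $\log m=n^{o(1)}$. It also holds for every $m\le\infty$ if $\log n/\log\log T\to\infty$.

The formula has a simple explanation. The worst logged reward of arm 1 lies about $\sigma\sqrt{2\log n}$ below its mean. Replaying it $k$ times in a row has probability $n^{-k}$. The algorithm then ignores arm 1 until a time $t$ with

$$\log t\approx k\big(\sigma\sqrt{2\log n}-\Delta\big)^2/(2\theta).$$

The simulator penalizes $\theta$ when $t\,n^{-k}$ is large, and this condition does not depend on $k$. A longer simulation therefore repeats the same trade-off. An ensemble helps because some members contain about $e^h$ copies of the worst reward, which changes $n^{-k}$ to $(e^h/n)^k$.

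### 3.2 A sharp threshold for deployment regret

Replay falls short of $\sigma^2$ by about $\Delta\sigma\sqrt{2/\log n}$. Define

$$\rho=\lim\frac{\sigma^2h/\log n+\eta^2}{\Delta\sigma\sqrt{2/\log n}}\in[0,\infty],\qquad \alpha=\lim\frac{\log n}{\log T}.$$

Thus $\rho$ is the fraction of the shortfall recovered by the ensemble and the noise.

**Theorem 3 (Deployment regret).** *Assume (1) and that these limits exist. For UCB and TS, and for either rule:*

*(i) If $\rho+\sqrt\alpha<1$, then*

$$\log r_T=\big(1-\rho-\sqrt\alpha+o_P(1)\big)\,\frac{\sqrt2\,\Delta}{\sigma}\cdot\frac{\log T}{\sqrt{\log n}}.$$

*(ii) If $\rho+\sqrt\alpha>1$, then $r_T=(1+o_P(1))\,2\sigma^2\Delta^{-1}\log T$.*

In case (i), $\log r_T$ is at least of order $\sqrt{\log T}$, so regret exceeds every power of $\log T$. The next result shows that the restriction $\alpha<1$ is needed.

**Theorem 4 (Recovery when the log is as long as the deployment).** *For UCB, let $n\ge T\to\infty$ and $\eta\to0$. For either rule and any $m$, $r_T=(1+o_P(1))\,2\sigma^2\Delta^{-1}\log T$.*

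**Ensembles of ordinary size do not help.** Take $\eta=0$ and $\alpha=0$. If $m$ is bounded, or even polynomial in $n$, then both rules incur

$$r_T=T^{(1+o_P(1))(\Delta/\sigma)\sqrt{2/\log n}}.$$

By comparison, the Gaussian Plug-In rule of Guo et al. has limiting regret exponent $O_P(n^{-1/2})$. Optimal regret sets in at the ensemble size

$$m=\exp\exp\Big((1+o(1))\tfrac{\Delta}{\sigma}\sqrt{2\log n}\Big).$$

If $\log\log T$ is less than a fixed fraction of $(\Delta/\sigma)\sqrt{2\log n}$, no ensemble size suffices.

**More data can hurt.** For $m=\infty$ and $\eta=0$, Theorems 3 and 4 give the following as $n$ increases.

| Offline sample size | Deployment regret |
|---|---|
| $\log\log T\ll\log n\le(1-\varepsilon)\frac{\sigma^2}{2\Delta^2}(\log\log T)^2$ | optimal |
| $\log n=\frac{2\sigma^2}{\Delta^2}(\log\log T)^2$ | $T^{(1+o_P(1))\Delta^2/(2\sigma^2\log\log T)}$ |
| $n=T^\alpha$, $0<\alpha<1$ | $\exp\big((1+o_P(1))(\alpha^{-1/2}-1)\frac\Delta\sigma\sqrt{2\log T}\big)$ |
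| $n\ge T$ (UCB) | optimal |

The ensemble's correction decays as $1/\log n$, while the bias of replay decays only as $1/\sqrt{\log n}$. Additional data therefore remove the correction before they remove the bias.

**One smoothed simulator suffices.** For Plug-In, the critical noise variance is $(1-\sqrt\alpha)\Delta\sigma\sqrt{2/\log n}$. The choice $\eta=(\log n)^{-1/5}$ gives optimal regret without knowledge of $\Delta$ or $\sigma$. Every bandwidth $\eta=n^{-c}$ fails, including the usual density-estimation choice $n^{-1/5}$.

## 4 Discussion

Bootstrap ensembles represent sampling variability, but the dominant error of replay is a missing tail that all members share. This is consistent with the results of Guo et al., whose members refit a parametric model.

Our results are asymptotic, with logarithmic rates, and they assume that simulated regrets are computed without Monte Carlo error. They do not cover an infinite ensemble with $n$ fixed, the boundary $\rho+\sqrt\alpha=1$, or the window $n=T^{1-o(1)}$ below $T$. Theorem 4 is proved only for UCB. Extensions to other reward tails and to MDPs remain open.

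## References

- S. Agrawal and N. Goyal (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*.
- L. Fan and P. Glynn (2022). The typical behavior of bandit algorithms. arXiv:2210.05660.
- L. Fan and P. Glynn (2025). The fragility of optimized bandit algorithms. *Operations Research* 73(6).
- Y. Guo, Z. Xu, Z. Xu and K. Zhang (2026). Uncertainty-aware selection of online algorithms with simulator ensembles. arXiv:2609.32170.
- I. Kostrikov and O. Nachum (2020). Statistical bootstrapping for uncertainty estimation in off-policy evaluation. arXiv:2007.13609.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- J. Liu, M. Xu and J. Xing (2026). Estimation of the sub-Gaussian parameter. arXiv:2606.06384.
- T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
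- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
- O. Nicol, J. Mary and P. Preux (2014). Improving offline evaluation of contextual bandit algorithms via bootstrapping techniques. *ICML*.
- S. Praharaj, C.-Y. Chang, K. Khamaru and K. Zhang (2026). Bandit simulation for average reward inference. arXiv:2606.00913.
- C. Rohwer, F. Angeletti and H. Touchette (2015). Convergence of large deviation estimators. arXiv:1409.8531.
- D. Sharma and A. Suggala (2025). Offline-to-online hyperparameter transfer for stochastic bandits. arXiv:2501.02926.
- B. Silverman and G. Young (1987). The bootstrap: to smooth or not to smooth? *Biometrika* 74.
- S. Vaswani et al. (2018). New insights into bootstrapping for bandits. arXiv:1805.09793.
- H. Wang et al. (2022). No more pesky hyperparameters: offline hyperparameter tuning for RL. *TMLR*.

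## A Theoretical analysis

**Notation.** Rescale so that $\sigma=1$. Put $L=\log T$, $\ell=\log n$, $a=\sqrt{2\ell}$ and $\bar\Phi=1-\Phi$. Fix $\kappa\in(0,\Delta/8)$. Constants $c,C>0$ may depend on $\Delta$, $\Theta$ and $\kappa$, and all statements are for large $n$ and $T$. For fixed $D>0$, let

$$\vartheta_D=\frac{(a-D)^2}{2(\ell-h)},\qquad \theta_D=\vartheta_D+\eta^2.$$

When $h=o(\ell)$ and $\eta\to0$, we have $\theta_D\to1$.

In a generic environment, $\nu_1,\nu_2$ are the arm means and $\delta=\nu_1-\nu_2$. The $j$th reward of arm $i$ is $Y_{i,j}$, and $\bar Y_{i,j}$ is the mean of its first $j$ rewards. Write $N=N_2(T)$ and

$$Q(t,j,x)=\mathbb P\Big(\bar Y_{1,j}+\sqrt{2\theta\log t/j}<\nu_2+x\Big).$$

An environment is *regular* if $\Delta/2\le\delta\le2\Delta$, $\mathbb P(Y_{2,1}\ge\nu_2)\ge1/8$, and both centered arms are sub-Gaussian with variance proxy $v$. Here $v\ge1$ is an absolute constant fixed in Lemma 7.

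Let $X_1,\dots,X_n$ be $\mu_1$ minus the logged rewards of arm 1. For a member, $F$ is the empirical law of its resampled $X$-values, and $F'$ is the analogue for arm 2. The *weight* of a set of members is its fraction of the ensemble, or its conditional probability if $m=\infty$.

We use the standard bounds, valid for $x,y\ge0$,

$$\frac{c\,e^{-x^2/2}}{1+x}\le\bar\Phi(x)\le\frac{e^{-x^2/2}}2,\qquad e^{-y(x+y+1)}\le\frac{\bar\Phi(x+y)}{\bar\Phi(x)}\le e^{-y^2/2}. \tag{2}$$

### A.1 Main results and proofs

The proofs use three lemmas from Section A.2. Lemma 5 bounds regret in regular environments, and Lemma 6 specializes it to $M^*$. Lemma 7 shows that almost all members, called *typical*, are regular.

**Proof of Proposition 1.** The level $\theta'=1-(\Delta-3\kappa)\sqrt{2/L}$ satisfies the condition in Lemma 6(b). Comparing with it gives $\mathrm{Reg}_T(\theta_T^*;M^*)\le2\theta'L/\Delta+CL^{1/3}$ and $\theta_T^*\le\theta'+CL^{-2/3}$.

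If $\theta\le1-(\Delta+\kappa)\sqrt{2/L}$, Lemma 6(a) gives log-regret at least $(\kappa\sqrt2-o(1))\sqrt L$, so $\theta$ is not optimal. Since $\kappa$ is arbitrary, the expansion of $\theta_T^*$ follows. The lower bound in Lemma 6(b) then gives the stated regret. ∎

**Proof of Theorem 2.** Work on the event of Lemma 7. Let $A$ be the ensemble average of $(2/\delta)\mathbf 1\{\text{typical}\}$, so that $A=2/\Delta+o(1)$.

*Step 1: upper bound on $\widehat\theta$.* Lemma 5(a) gives

$$R(\theta)\ge A\theta L-CL^{1/3}\qquad\text{for all }\theta\in\Theta. \tag{3}$$

Now take $\theta=\theta_{\Delta-4\kappa}$ and a typical member. Put $z=\sqrt{2\theta\log t/j}$. The event defining $Q(t,j,\kappa)$ implies $\mu_1-\bar Y_{1,j}>\Delta-2\kappa+z$. Chernoff's bound and Lemma 7(b), with $\lambda=(\kappa+z)/\theta$, give

$$Q(t,j,\kappa)\le e^{-j(\kappa+z)^2/(2\theta)}\le t^{-1}\exp\Big(-\kappa\sqrt{2\log t/\overline\theta}-\frac{j\kappa^2}{2\overline\theta}\Big).$$

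The sum over $t$ and $j$ is bounded. By Lemmas 5(b) and 7(c),

$$R(\widehat\theta)\le A\,\theta_{\Delta-4\kappa}L+CL^{1/3}. \tag{4}$$

Together, (3) and (4) give $\widehat\theta\le\theta_{\Delta-4\kappa}+CL^{-2/3}$. This step uses only $h=o(\ell)$ and $\eta\to0$.

*Step 2: enough members contain bad rewards.* Let $r=\lceil e^h/\ell^2\rceil$. Call a member *heavy* if at least $r$ of its $X$-values are at least $a-\kappa$. We claim that, with probability tending to one, heavy members have weight at least

$$q_0=\tfrac16\exp(-e^h/\ell).$$

The count $J=\#\{i:X_i\ge a-\kappa\}$ is binomial with mean $n\bar\Phi(a-\kappa)\to\infty$. Hence $J\to\infty$ in probability.

Suppose $r=1$. The Plug-In simulator is heavy when $J\ge1$, and a bootstrap member fails to be heavy with conditional probability at most $e^{-J}$. By Markov's inequality, the weight is at least $1/2$ with probability tending to one.

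Suppose $r\ge2$. Then $r\log r\le2he^h/\ell^2\le e^h/\ell$. When $J\ge1$, a member is heavy with conditional probability

$$q\ge\binom nr n^{-r}(1-1/n)^{n-r}\ge e^{-1}r^{-r}\ge\exp(-1-e^h/\ell).$$

Since $m\ge\exp(e^h-1)$ and $e^h>\ell^2$, we have $mq\to\infty$. By Chebyshev's inequality, the weight is at least $q/2\ge q_0$ with probability tending to one. This proves the claim.

Because $e^h\le1+L$, we have $q_0\ge2(aT)^{-2}$. So members that are both heavy and typical have weight at least $q_0/2$.

*Step 3: lower bound on $\widehat\theta$.* Put $D=\Delta+4\kappa$ and $\lambda=2(\ell-h)/(a-D)$. Then

$$\vartheta_D\lambda=a-D,\qquad \vartheta_D\lambda^2/2=\ell-h,\qquad \lambda/a\to1.$$

Define

$$s=\theta_D\lambda^2/2+\kappa\lambda,\qquad k=\lfloor L/s\rfloor,\qquad t=\lfloor e^{ks}\rfloor.$$

Since $s/\ell\to1$, condition (1) gives $k\ge1$. Hence $L/2\le ks\le L$ and $t\le T$.

In a heavy typical member, consider the following event. The first $k$ pulls of arm 1 all draw $X$-values of at least $a-\kappa$, and their added noise averages at most $-\eta^2\lambda$. By (2), its probability is at least

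$$(r/n)^k\,\bar\Phi(\eta\lambda\sqrt k)\ge cL^{-1/2}\exp\big(-k(s-\kappa\lambda+2\log\ell)\big).$$

On this event,

$$\nu_2-\kappa-\bar Y_{1,k}\ge a-\Delta-2\kappa-n^{-1/5}+\eta^2\lambda>\theta_D\lambda+\kappa\ge\sqrt{2\theta_Ds}.$$

For every $\theta\le\theta_D$, the last expression is at least $\sqrt{2\theta\log t/k}$. The event is therefore contained in the one defining $Q(t,k,-\kappa)$.

Apply Lemma 5(c), using $t-k\ge e^{ks}/2$ and $e^h/\ell\le3k$. Simultaneously for all $\theta\le\theta_D$,

$$R(\theta)\ge cL^{-1/2}\exp\big(k(\kappa\lambda-2\log\ell-3)\big)\ge cL^{-1/2}e^{c\sqrt L}.$$

The last inequality holds because $k\lambda\ge cL/\sqrt\ell\ge c\sqrt L$. This exceeds the bound in (4), so $\widehat\theta>\theta_{\Delta+4\kappa}$.

Finally, $|\theta_{\Delta\pm4\kappa}-\theta_\Delta|\le9\kappa/a$ and $L^{-2/3}=o(1/a)$. Since $\kappa$ is arbitrary, $\widehat\theta=\theta_\Delta+o_P(1/a)$. The statement about $\theta_n^*$ follows from Proposition 1. ∎

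**Proof of Theorem 3.** We have $\theta_\Delta=1-\Delta\sqrt{2/\ell}+(1+o(1))h/\ell+\eta^2+O(1/\ell)$. By Theorem 2, in probability,

$$\widehat\theta\to1\qquad\text{and}\qquad(1-\widehat\theta)\sqrt{\ell/2}\to\Delta(1-\rho).$$

If $\rho$ is finite, then

$$(1-\widehat\theta)L-\Delta\sqrt{2\widehat\theta L}=\big(1-\rho-\sqrt\alpha+o_P(1)\big)\frac{\sqrt2\,\Delta L}{\sqrt\ell}.$$

Lemma 6(a) now gives (i).

For (ii), suppose first that $\rho>1$. Then $\widehat\theta>1$ with probability tending to one. If instead $\rho\le1$, then $\alpha>0$ and $(1-\widehat\theta)\sqrt{L/2}\to\Delta(1-\rho)/\sqrt\alpha<\Delta$. In both cases the condition of Lemma 6(b) holds for small $\kappa$, which gives (ii). ∎

**Proof of Theorem 4.** Here $h\le\log(1+L)=o(\ell)$, so (3) and (4) apply. They give $\widehat\theta\le1+o_P(1)$ and $R(\widehat\theta)\le(2/\Delta+o_P(1))L$. Define

$$g_\theta(x)=\#\big\{t\in\mathbb N\cap[2L^4,T]:\ x>\Delta+1/L+\sqrt{2\theta\log t}\big\},\qquad G(\theta)=\mathbb E\,g_\theta(X_1).$$

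In a typical member, $|\nu_2-\mu_2|\le1/L$, and the added noise is nonpositive with probability at least $1/2$. Also,

$$N\ge\min(N,L^4)+\sum_{2L^4\le t\le T}\mathbf 1\{N\ge t-1\}.$$

Lemma 5(a) and the UCB form of Lemma 5(c), with $k=1$, show that the member's regret is at least

$$2\theta L/\delta-CL^{1/3}+c\int g_\theta\,dF. \tag{5}$$

The function $G$ is continuous and decreasing. By (2), it grows polynomially in $T$ at each fixed $\theta<1$, while $G(1)=O(1)$. For each fixed $B>0$ there is therefore a level $\tau_B<1$ with $G(\tau_B)=BL$, and $\tau_B\to1$.

Let $\widehat G=n^{-1}\sum_ig_{\tau_B}(X_i)$. Since $0\le g_{\tau_B}\le T\le n$, this variable has mean $BL$ and variance at most $BL$. Given the data, the ensemble average of $\int g_{\tau_B}dF$ has mean $\widehat G$ and variance at most $\widehat G$. That average is thus $(1+o_P(1))BL$, and atypical members contribute at most $T(aT)^{-2}$ to it.

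Since $g_\theta$ decreases in $\theta$, (5) gives

$$R(\theta)\ge(2\theta/\Delta+cB-o_P(1))L\qquad\text{uniformly for }\theta\le\tau_B.$$

Taking $cB>2/\Delta$ shows that $\widehat\theta\to1$ in probability. The same display then shows, for every $B>0$, that $\widehat\theta>\tau_B$ with probability tending to one. On that event, (2) gives

$$\sum_{t=3}^T\bar\Phi\Big(\Delta+\sqrt{2\widehat\theta\log t}\Big)\le\sum_{t<2L^4}t^{-\tau_B}+CG(\tau_B)=L^{o(1)}+CBL.$$

Apply Lemma 6(c) and the lower bound in Lemma 6(b), and let $B\downarrow0$. ∎

### A.2 Auxiliary lemmas

**Lemma 5 (Second-order regret in regular environments).** *For UCB and TS, uniformly over $\theta\in\Theta$ and regular environments:*

*(a) $\mathbb E\min(N,L^4)\ge2\theta L/\delta^2-CL^{1/3}$.*

*(b) $\mathbb EN\le2\theta L/\delta^2+CL^{1/3}+\sum_{t=3}^T\sum_{j\ge1}Q(t,j,\kappa)$.*

*(c) $\mathbb P(N\ge t-k)\ge c\,Q(t,k,-\kappa)$ for integers $1\le k<t\le T$.*

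*For UCB, (b) also holds with $\epsilon_t=\min\{L^{-1/3},(\log t)^{-1/2}\}$ in place of $\kappa$, and (c) holds with $0$ in place of $-\kappa$.*

**Proof.** Let $S_u=\sum_{j\le u}(Y_{2,j}-\nu_2)$, and set

$$u_*=2\theta L/\delta^2,\qquad u_0=\lceil u_*\rceil,\qquad \xi=u_*+2S_{u_0}/\delta,\qquad \gamma=L^{1/18},\qquad y_0=L-L^{1/3}.$$

Let $\mathcal E$ be the event that all of the following hold:

- $|S_u|\le\gamma\sqrt u$ and $|S_u-S_{u_0}|\le\gamma\sqrt{|u-u_0|}$ for all $u\le L^4$.
- $|\bar Y_{1,j}-\nu_1|\le1/L$ for all $j\ge L^4$.
- $\zeta_{2,t}\le\gamma$ for all $t\le3L^4$.
- At least $L^4$ rounds $t\in(T/2,T]$ have $\zeta_{2,t}\ge\sqrt{2y_0}$ and $\zeta_{1,t}\le\sqrt{2L}$.

The last two conditions always hold for UCB. For TS, the count in the last condition is binomial with mean at least $cL^{-1/2}e^{L^{1/3}}$. Sub-Gaussian union bounds and Chebyshev's inequality give $\mathbb P(\mathcal E^c)\le L^{-10}$.

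Since $\mathbb E\xi=u_*$, Cauchy–Schwarz gives $\mathbb E[\xi\mathbf 1_{\mathcal E}]=u_*+O(1)$. On $\mathcal E$, we have $|\xi-u_*|\le2\gamma\sqrt{u_0}/\delta$, so $\xi$ is of order $L$.

*Claim.* There is a constant $C_0$ with the following property on $\mathcal E$. If $u\le L^4$, $y\in[y_0,L]$ and $|u-\xi|\ge C_0L^{1/3}$, then

$$W=\bar Y_{2,u}+\sqrt{2\theta y/u}-\nu_1$$

has the sign of $\xi-u$, and $|W|\ge3/L$.

To prove this, write

$$uW=S_u-\delta\sqrt u\,(\sqrt u-\sqrt{u_*})+O(L^{-1/6}\sqrt u).$$

Suppose $|\sqrt u-\sqrt{u_*}|>3\gamma/\delta$. Then $|u-u_*|>|\xi-u_*|$, so $\xi-u$ has the sign of the middle term. The other two terms total at most $2\gamma\sqrt u$, which is at most two thirds of the middle term in absolute value. Hence $W$ has the stated sign, and $|W|\ge\frac\delta3|1-\sqrt{u_*/u}|\ge3/L$.

Otherwise $|u-u_0|\le C\gamma\sqrt L$, so $|S_u-S_{u_0}|\le C\gamma^{3/2}L^{1/4}=CL^{1/3}$. The identity

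$$2\sqrt u\,(\sqrt u-\sqrt{u_*})=u-u_*+(\sqrt u-\sqrt{u_*})^2$$

gives $uW=\frac\delta2(\xi-u)+O(L^{1/3})$. Since $u\le CL$ in this case, the claim follows for large $C_0$.

*Part (a).* On $\mathcal E\cap\{N<L^4\}$, arm 1 is pulled in one of the rounds listed in the last condition of $\mathcal E$. In that round $N_1(t-1)\ge T/3$, so $U_1(t)\le\nu_1+2/L$. With $u=N_2(t-1)$ and $y=y_0$, we have $\nu_1+W\le U_2(t)\le U_1(t)$. The claim then gives $N\ge u>\xi-C_0L^{1/3}$.

Thus $\min(N,L^4)\ge\xi-C_0L^{1/3}$ on $\mathcal E$. Taking expectations proves (a).

*Part (b).* Discard the rounds with $\max_i|\zeta_{i,t}|>\sqrt{2L}$. Their expected number is at most $2$. Call a pull of arm 2 *trapped* if $U_2(t)<\nu_2+\epsilon_t$. We first count the untrapped pulls, noting that each pre-pull count $u=N_2(t-1)$ occurs at most once.

An untrapped pull with $u>L^4$ requires $\bar Y_{2,u}-\nu_2\ge1/L$. The expected number of these is at most $\sum_{u>L^4}e^{-u/(2vL^2)}\le1$.

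There are at most $L^4$ pulls with $1\le u\le L^4$, so their expected number on $\mathcal E^c$ is negligible. On $\mathcal E$, suppose that such a pull has $u\ge\xi+C_0L^{1/3}$. The claim, with $y=L$, gives $U_1(t)\le U_2(t)\le\nu_1-3/L$.

If $N_1(t-1)\ge L^4$, we would have $U_1(t)\ge\nu_1-2/L$. So $N_1(t-1)<L^4$, and hence $t\le3L^4$. It follows that

$$U_2(t)\le\nu_2+C\gamma/\sqrt u<\nu_2+L^{-1/3}=\nu_2+\epsilon_t,$$

and the pull is trapped. The untrapped pulls therefore number at most $u_*+CL^{1/3}$ in expectation.

For UCB, a trapped pull has $U_1(t)<\nu_2+\epsilon_t$. A union bound over $j=N_1(t-1)$ gives (b) with $\epsilon_t$, and $\epsilon_t\le\kappa$.

For TS, we use the odds inequality of Agrawal and Goyal (2013), in the form of Guo et al. (2026, Lemma 18). It holds for arbitrary reward laws and any threshold $b$. The expected number of rounds $3\le t\le T$ in which arm 2 is pulled with $U_2(t)\le b$ is at most

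$$\sum_{j\ge1}\mathbb E\min\{T,H(x_j)\},\qquad H=\bar\Phi/\Phi,\qquad x_j=(\bar Y_{1,j}-b)\sqrt{j/\theta}.$$

Take $b=\nu_2+L^{-1/3}$. If $H(x_j)>t$, then $x_j<\Phi^{-1}(1/t)=-\sqrt{2\log t}+o(1)$ as $t\to\infty$. So for $t\ge t_0(\kappa)$, this event is contained in the one defining $Q(t,j,\kappa)$. Moreover,

$$\min(T,H)\le\min(t_0,H)+\sum_{t=t_0}^T\mathbf 1\{H>t\}.$$

Splitting according to whether $\bar Y_{1,j}<\nu_1-\delta/4$ gives

$$\sum_j\mathbb E\min\{t_0,H(x_j)\}\le\sum_j\Big[t_0e^{-j\delta^2/(32v)}+H\big(\tfrac\delta2\sqrt{j/\overline\theta}\big)\Big]\le C.$$

This proves (b).

*Part (c).* Let $u_1=2^p$, with $p$ a large constant. Let $\mathcal F$ be the event that the first $u_1$ rewards of arm 2 are all at least $\nu_2$, and that

$$S_u-S_{u_1}\ge-\sqrt{2\underline\theta u\log u}\qquad\text{for all }u>u_1.$$

By the sub-Gaussian maximal inequality on the blocks $(2^i,2^{i+1}]$, the second condition fails with probability at most $\sum_{i\ge p}2^{-\underline\theta i/(2v)}\le1/2$. The two conditions are independent, so $\mathbb P(\mathcal F)\ge8^{-u_1}/2$.

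For UCB, $\mathcal F$ keeps $U_2\ge\nu_2$ in every round. On the independent event defining $Q(t,k,0)$, arm 1 has index below $\nu_2$ in every round up to $t$ in which it has $k$ pulls. It is therefore pulled at most $k$ times by round $t$, and $N\ge t-k$.

For TS, take $p$ large enough that $\mathcal F$ implies $\bar Y_{2,u}\ge\nu_2-\kappa/2$ for all $u$. Require also that

$$\zeta_{2,u+k+1}\ge-\tfrac\kappa2\sqrt{u/\overline\theta}\quad\text{for all }u\ge1,\qquad \zeta_{1,t'}\le\sqrt{2\log t}\quad\text{for all }t'\le t.$$

These requirements are independent of the rewards and have probability at least $\frac12\prod_u\Phi(\frac\kappa2\sqrt{u/\overline\theta})\ge c$. Together with $\mathcal F$ and the event defining $Q(t,k,-\kappa)$, they give $U_1<\nu_2-\kappa\le U_2$ in every round up to $t$ in which arm 1 has $k$ pulls. Again $N\ge t-k$. ∎

**Lemma 6 (Regret in the true environment).** *Uniformly in $\theta\in\Theta$, with $\mathrm{Reg}=\mathrm{Reg}_T(\theta;M^*)$:*

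*(a) $\log\mathrm{Reg}=\big((1-\theta)L-\Delta\sqrt{2\theta L}\big)_++o(\sqrt L)$.*

*(b) $\mathrm{Reg}\ge2\theta L/\Delta-CL^{1/3}$. If $(1-\theta)\sqrt L\le(\Delta-2\kappa)\sqrt{2\theta}$, then also $\mathrm{Reg}\le2\theta L/\Delta+CL^{1/3}$.*

*(c) For UCB, $\mathrm{Reg}\le2\theta L/\Delta+CL^{1/3}+C\sum_{t=3}^T\bar\Phi(\Delta+\sqrt{2\theta\log t})$.*

**Proof.** The environment $M^*$ is regular. With $z_t=\sqrt{2\theta\log t}$, we have $Q(t,j,x)=\bar\Phi(\sqrt j(\Delta-x)+z_t)$. By (2), for $0\le x\le\Delta/2$,

$$\sum_jQ(t,j,x)\le C\,\bar\Phi(\Delta-x+z_t).$$

Taking $x=\epsilon_t$ and using (2) with $\epsilon_tz_t\le C$ proves (c).

Let $f_D(s)=(1-\theta)s-D\sqrt{2\theta s}$. Lemma 5(b) gives

$$\mathrm{Reg}\le2\theta L/\Delta+CL^{1/3}+C\sum_{t=3}^Tt^{-1}e^{f_{\Delta-\kappa}(\log t)}.$$

Under the condition in (b), $f_{\Delta-\kappa}(s)\le-\kappa\sqrt{2\theta s}$ on $[0,L]$, so the sum is bounded. The lower bound in (b) is Lemma 5(a).

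For (a), the function $f_{\Delta-\kappa}$ is convex and vanishes at $0$. Hence $\mathrm{Reg}\le CL\exp(f_{\Delta-\kappa}(L)_+)$. Lemma 5(c), with $k=1$ and $t=T$, gives $\mathrm{Reg}\ge cL^{-1/2}\exp(f_{\Delta+\kappa}(L))$. Also $\mathrm{Reg}\ge\Delta$. Since $\kappa$ is arbitrary, (a) follows. ∎

**Lemma 7 (Typical members).** *Suppose $h=o(\ell)$ and $\eta\to0$. With probability tending to one, all members outside a set of weight at most $(aT)^{-2}$ are typical, and the following hold:*

*(a) Every typical member is regular and has $|\nu_i-\mu_i|\le n^{-1/5}$ for $i=1,2$.*

*(b) For fixed $D>0$, every typical member satisfies*

$$\log\mathbb E\,e^{\lambda(\mu_1-Y_{1,1})}\le\theta_D\lambda^2/2+(D+\kappa)\lambda\qquad\text{for all }\lambda\ge\kappa/\overline\theta.$$

*(c) The atypical members contribute at most $1$ to $R(\theta)$, for every $\theta$.*

**Proof.** Let $\mathcal M_n(\lambda)=n^{-1}\sum_ie^{\lambda X_i}$. With probability tending to one, the data satisfy three conditions:

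- All centered logged rewards lie in $[-a,a]$.
- Both centered empirical distribution functions are uniformly within $n^{-1/4}/2$ of $\Phi$.
- $\mathcal M_n(\lambda)\le\ell^3e^{\lambda^2/2}$ for all $0\le\lambda\le a$.

The first holds because $n\bar\Phi(a)\to0$. The second follows from the DKW inequality (Massart, 1990), which bounds the probability of a uniform deviation above $\varepsilon$ by $2e^{-2n\varepsilon^2}$. For the third, apply Markov's inequality with threshold $\ell^2e^{\lambda^2/2}$ at the at most $2\ell+1$ multiples of $1/a$ in $[0,a]$. By the first condition, interpolating between them costs a factor of at most $e$. Condition on such data.

Let $w=\ell e^h$. Let $B_i$ count a member's arm-1 draws among the $i$ largest $X$-values. Call the member *typical* if $F$ and $F'$ are uniformly within $n^{-1/4}$ of $\Phi$, and $B_i\le2i+w$ for every $i$. The Plug-In simulator is typical.

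For a bootstrap member, $\mathbb Ee^{B_i}\le e^{(e-1)i}$. Together with DKW, this shows that it is atypical with probability at most

$$4e^{-\sqrt n/2}+\sum_{i\ge1}e^{-w-(3-e)i}\le8e^{-w}.$$

Here $\sqrt n/2\ge w$ because $h=o(\ell)$. By a union bound and by Markov's inequality, the atypical weight exceeds $(aT)^{-2}$ with probability at most

$$8\min\{m,(aT)^2\}\,e^{-w}\le16\ell\exp\big((2-\ell)e^h\big)\to0.$$

Every member has regret at most $T(\Delta+2a)$, which proves (c).

*Part (a).* We have $|\int x\,dF|\le\int|F-\Phi|\,dx\le n^{-1/5}$, and likewise for $F'$. Since $n^{-1/4}=e^{-a^2/8}$, both laws put mass at most $3e^{-x^2/8}$ outside $[-x,x]$, for every $x\ge0$. Their centered versions are therefore sub-Gaussian with an absolute variance proxy, and the noise adds $\eta^2\le1$ to it. This fixes $v$. Finally,

$$\mathbb P(Y_{2,1}\ge\nu_2)\ge\tfrac12\big(\Phi(-n^{-1/5})-n^{-1/4}\big)\ge\tfrac18.$$

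*Part (b).* The noise adds exactly $\eta^2\lambda^2/2$ to the logarithm. It thus suffices to bound $\mathcal M(\lambda)=\int e^{\lambda x}dF$ with $\vartheta_D$ in place of $\theta_D$. Put $P(\lambda)=\vartheta_D\lambda^2/2+D\lambda$. Then

$$\lambda^2/2\le P(\lambda)\quad(0\le\lambda\le a),\qquad \lambda a-\ell+h\le P(\lambda)\quad(\lambda\ge0). \tag{6}$$

The first inequality follows from $\vartheta_D\ge1-2D/a$. The second follows from $\lambda(a-D)\le\vartheta_D\lambda^2/2+(a-D)^2/(2\vartheta_D)$.

For $\kappa/\overline\theta\le\lambda\le a/10$, integration by parts gives

$$\mathcal M(\lambda)\le e^{\lambda^2/2}+n^{-1/4}e^{\lambda a}\le e^{\lambda^2/2}(1+n^{-1/20}).$$

By (6), this is at most $e^{P(\lambda)+\kappa\lambda}$.

For $\lambda\ge a/10$, sum by parts over the ordered $X$-values and use $B_i\le2i+w$. This gives

$$\mathcal M(\lambda)\le2\mathcal M_n(\lambda)+\ell\,e^{\lambda a-\ell+h}.$$

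If $\lambda\le a$, then $\mathcal M_n(\lambda)\le\ell^3e^{\lambda^2/2}$. If $\lambda\ge a$, then $\mathcal M_n(\lambda)\le\mathcal M_n(a)e^{(\lambda-a)a}\le\ell^3e^{\lambda a-\ell}$. In both cases, (6) gives $\mathcal M(\lambda)\le3\ell^3e^{P(\lambda)}$. Since $\log(3\ell^3)\le\kappa a/10\le\kappa\lambda$, part (b) follows. ∎
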